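\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Acceleration effect and the volcano of local fields in noisy glass oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rotation speed and the local fields of frustrated phase oscillators, including their glass states. In any reciprocal network with phase lag $|\beta|<\pi/2$, the shift of the mean frequency is $\tan\beta$ times the phase-space contraction rate per oscillator. For the glass models, with $\beta\ne0$ and any noise strength $D>0$, we prove that the shift stays bounded away from zero as the system grows. We then prove that Daido's fully disordered model and its complex version have two regimes at every $D>0$, for any frequency distribution with finite variance and no atoms. At weak coupling, the time-averaged distribution of the local field amplitude is close to that of a Gaussian field. At strong coupling, a disc of explicit radius around zero is almost empty: this is the crater of the ``volcano''. The coupling needed grows at most like $\log^7(1/D)$ as $D\to0$. Both statements hold for every initial condition and for arbitrarily long times. The crater survives a sufficiently small lag or asymmetry, and it also occurs in Hebbian networks. For the complex glass, in the limit of strong coupling $J$ and small lag with noise that is not too small, its radius is at least an Onsager coefficient $\Gamma\ge0.352$, and the frequency shift is between $\sqrt2$ and $\sqrt\pi$ times $J\sin\beta$. Strong coupling at $D=0$ remains open.
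\end{abstract}
\maketitle

\section{Introduction}

A population of interacting oscillators can rotate faster or slower than its members do in isolation. Aonishi, Kurata and Okada \cite{AKO} traced this acceleration effect to the phase lag produced by curved isochrons, which is the lag of the Sakaguchi--Kuramoto model \cite{SK}. For frustrated networks they used self-consistent signal-to-noise analysis (SCSNA) to identify a further contribution, due to the Onsager reaction term (ORT). Their theory describes memory retrieval states. For glass states, or spurious memory states, they had only simulations. These showed that such states rotate at a speed of their own, and that their local fields avoid the origin of the complex plane. A theory of these states was left as an open problem.

The second phenomenon had been found by Daido \cite{Daido} in a network with Gaussian couplings, and its onset is now called the volcano transition. Stiller and Radons \cite{SR} extended that model to asymmetric couplings. Low-rank substitutes have been solved \cite{OS,PG}, but their conclusions need not carry over to full rank \cite{LP}. Pr\"user, Rosmej and Engel \cite{PRE,PE} treated the full-rank model by the dynamical cavity method, perturbation theory and simulation. They located the transition and attributed it to the reaction field. We know of no mathematical proof that the full-rank model forms a volcano, with or without noise. The model has no Gibbs state, and simulations indicate that it is chaotic and not entrained \cite{LP}.

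The first part of this paper concerns the acceleration effect. We show that in every reciprocal network it is proportional to phase-space contraction. Its sign is therefore fixed by the positivity of entropy production \cite{Ruelle}. In the presence of noise, we prove that frustration alone gives a shift of order one, at every coupling strength and every lag $0<|\beta|<\pi/2$. Related earlier results are the conservation of volume at $\beta=\pi/2$ \cite{Hanai} and a perturbative formula for the contraction rate at $\beta=0$ \cite{LP}.

The second part contains the main result. At every positive noise level, the Gaussian models have no volcano at weak coupling and have one at strong coupling. The volcano is measured by a time-averaged histogram of fixed resolution. We work with the finite network and allow any initial condition, even one chosen with knowledge of the couplings. The result covers all averaging times beyond one that is independent of the system size. We assume neither synchronization nor self-averaging. For the complex glass of Ref.~\cite{AKO} we also obtain, in the strong coupling limit, an equation for the ORT and two-sided bounds on the speed.

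That stable states of vector spin glasses have a hole in their field distribution is known from the work of Palmer and Pond \cite{PP} and of Bray and Moore \cite{BM}. The difficulty is to show that a driven network, which need not come to rest, spends its time near such states and not near saddles. Sellke \cite{Sellke} proved a dimension-free result on escape from saddles for reversible Langevin dynamics on a sphere. His argument uses an energy gain of the order of the temperature. Here the drive may exceed the noise by a stretched exponential factor, and the Hessian is not Lipschitz uniformly in the system size. We show instead that the initial conditions which linger near a saddle fill an extremely small volume. The idea of comparing two trajectories to show that such a set is thin appears in Ref.~\cite{Jin}. To make it dimension-free, we describe the few strongly nonlinear oscillators by a small number of samples of their phases.

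\section{Phase equation}

Let $s_i=e^{i\phi_i}$ for $i=1,\dots,N$. We consider
\begin{equation}
d\phi_i=b_i(\phi)\,dt+\sqrt{2D}\,dB_i,\qquad
b_i=\omega_i+J\sum_{j\ne i}\im(\bar s_iK_{ij}s_j),
\label{model}
\end{equation}
where $J>0$, $D\ge0$, $K_{ii}=0$, and the $B_i$ are independent Brownian motions. We use the rotating frame in which $\sum_i\omega_i=0$, and put $\sigma^2=N^{-1}\sum_i\omega_i^2$. The network is \emph{reciprocal with lag} $\beta$ if $K=e^{i\beta}W$, where $W$ is Hermitian with zero diagonal. Later we also allow any $K$ close to such a $W$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The local field is $h=Ws$. Seen from oscillator $i$, it is
\[
z_i=\bar s_ih_i=x_i+iy_i .
\]
Let $U=\frac12s^*Ws$, which is real. Then
\begin{equation}
\sum_ix_i=2U,\qquad \sum_iy_i=0,\qquad \nabla U=y,\qquad
\partial_ix_i=y_i,\qquad\partial_iy_i=-x_i .
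\label{basic}
\end{equation}
The Hessian of $U$ is
\begin{equation}
H=X-\diag(x),\qquad X_{ij}=\re(\bar s_iW_{ij}s_j).
\end{equation}
If $\|W\|\le M$, then $\|X\|\le M$, $|z|\le M\sqrt N$ and $|U|\le MN/2$.

Our observables are the time-averaged histogram of the fields and the mean frequency shift,
\[
\mu_T=\frac1{NT}\int_0^T\E\sum_i\delta_{z_i(t)}\,dt,\qquad
\Omega_T=\frac1{NT}\,\E\sum_i\bigl(\phi_i(T)-\phi_i(0)\bigr).
\]
Here $\E$ averages over the noise only. For a reciprocal network, Eq.~(\ref{basic}) gives
\begin{equation}
\Omega_T=J\sin\beta\int x\,d\mu_T .
\label{speed}
\end{equation}

If $D>0$, there is a unique stationary density $\rho$ with respect to the uniform law on the torus, and it is smooth and positive. We then allow $T=\infty$, meaning the stationary average. A bound on an average that holds for all initial conditions at a finite $T$ also holds at $T=\infty$, because we may draw the initial condition from $\rho$.

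\section{Acceleration effect in reciprocally coupled oscillators}

\begin{theorem}\label{thm:acc}
Let $K=e^{i\beta}W$ with $|\beta|<\pi/2$.

(i) If $D=0$, then
\[
\Omega_T=-\frac{\tan\beta}{NT}\log\det\frac{\partial\phi(T)}{\partial\phi(0)},
\]
and $\liminf_{T\to\infty}\Omega_T\tan\beta\ge0$ for almost every initial condition.

(ii) If $D>0$, then
\[
\Omega_\infty=D\,\iota\tan\beta,\qquad \iota=\frac1N\int\frac{|\nabla\rho|^2}{\rho},
\]
and $\iota>0$ unless $W=0$.

(iii) If $D>0$, $\|W\|\le M$, $\|W\|_F^2\ge w_0N>0$ and $\sigma\le\sigma_0$, then $\iota$ is bounded below by a positive constant that depends only on $J,D,\beta,M,w_0,\sigma_0$.
\end{theorem}

\begin{proof}
By Eq.~(\ref{basic}), $\sum_ib_i=2JU\sin\beta$ and $\dv b=-2JU\cos\beta$. Hence
\begin{equation}
\sum_ib_i=-\tan\beta\,\dv b .
\label{law}
\end{equation}

(i) The formula follows from Eq.~(\ref{law}) and Liouville's theorem. The Jacobian has mean one on the torus. By Markov's inequality and the Borel--Cantelli lemma, it is almost everywhere at most $T^2$ for all large integers $T$. Its logarithm is Lipschitz in $T$, which proves the inequality.

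(ii) Multiply $D\nabla^2\rho=\dv(\rho b)$ by $\log\rho$ and integrate. This gives
\begin{equation}
DN\iota=-\int\rho\,\dv b=2J\cos\beta\int\rho\,U ,
\label{fisher}
\end{equation}
and the formula follows from Eq.~(\ref{law}). If $\iota=0$, then $\rho$ is constant, so $\dv b=0$ and $W=0$.

(iii) We may assume $\iota\le1$. Put
\[
F=b\cdot\nabla U=\sum_iy_i(\omega_i+Jy_i\cos\beta+Jx_i\sin\beta).
\]
The Laplacian of $U$ is $-2U$, so stationarity and Eq.~(\ref{fisher}) give $\int\rho F=D^2N\iota/(J\cos\beta)$. Under the uniform law, $h_i$ is independent of $\phi_i$. The mean of $F$ is then $\frac12J\cos\beta\,\|W\|_F^2$, and the mean of $|h_i|^4$ is at most $2M^4$.

On the torus, relative entropy is at most half the Fisher information \cite{EY}. By the Otto--Villani theorem \cite{OV}, the squared quadratic Wasserstein distance to the uniform law is therefore at most the Fisher information. So there is a coupling of $s\sim\rho$ with a uniform $s'$ for which $\E|s-s'|^2\le N\iota$. Write
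\[
z_i-z_i'=\bar s_i(h_i-h_i')+(\bar s_i-\bar s_i')h_i'.
\]
The Cauchy--Schwarz inequality and $|s_i-s_i'|\le2$ give
\begin{equation}
\E|z-z'|\le M\sqrt{N\iota}+(4N\iota\cdot2M^4N)^{1/4}\le3M\sqrt N\,\iota^{1/4}.
\label{transport}
\end{equation}
Since $|F-F'|\le(\sigma_0+2JM)\sqrt N\,|z-z'|$, we obtain
\[
\tfrac12Jw_0\cos\beta\le3M(\sigma_0+2JM)\,\iota^{1/4}+\frac{D^2\iota}{J\cos\beta}.
\]
This bounds $\iota$ from below.
\end{proof}

For uniform couplings $W_{ij}=1/N$, a shift of order one requires a macroscopic order parameter. Part (iii) shows that the frustrated networks of the next section need none.

Reciprocity matters here. Suppose that all the $K_{ij}$ are independent circular Gaussians, and that the law of $\omega$ is symmetric and independent of $K$. A lag does not change the law of $K$. The symmetry $(K,\omega,\phi)\mapsto(\bar K,-\omega,-\phi)$ then makes the disorder average of $\Omega_\infty$ zero for every lag.

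\section{Frustrated oscillator networks}

Call a sequence of random Hermitian matrices with zero diagonal \emph{flat}, with bound $M$ and type $\vartheta\in\{0,1\}$, if, in probability as $N\to\infty$,
\begin{equation}
(\|W\|-M)_+\to0,\quad
\bigl\|\bigl(|W_{ij}|^2-\tfrac1N\bigr)_{ij}\bigr\|\to0,\quad
\bigl\|\bigl(W_{ij}^2-\tfrac\vartheta N\bigr)_{ij}\bigr\|\to0 .
\label{flat}
\end{equation}
We consider three classes of networks, each with a radius $r_0$.

\begin{itemize}
\item[(A)] \emph{The complex glass} of Ref.~\cite{AKO}, without ferromagnetic bias. The $W_{ij}$, $i<j$, are independent circular Gaussians of variance $1/N$. Put $r_0=(\sqrt\pi-\sqrt{\pi-2})/2=0.352\ldots$.
\item[(B)] \emph{Daido's glass} \cite{Daido}. The $W_{ij}$, $i<j$, are independent real centered Gaussians of variance $1/N$. Put $r_0=(2-\sqrt{8/\pi})/24=0.0168\ldots$.
\item[(C)] \emph{Any flat sequence of type $0$} with bound $M$. Put $r_0=1/(4M)$.
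\end{itemize}

Class (C) includes the symmetrically diluted associative memory of Ref.~\cite{AKO},
\begin{equation}
W_{ij}=\frac{c_{ij}}{\sqrt{cpN}}\sum_{\mu=1}^p\xi_i^\mu\bar\xi_j^\mu\qquad(i\ne j),
\label{hebb}
\end{equation}
as we check in the Appendix. Here $p/N\to\alpha\in(0,\infty)$, the $\xi_i^\mu$ are independent and uniform on the unit circle, and the $c_{ij}=c_{ji}$ are independent Bernoulli variables of fixed mean $c\in(0,1]$.

By \emph{strong coupling} we mean that, for a small $\varepsilon>0$,
\begin{equation}
\frac\sigma J\le\varepsilon,\qquad \|K-W\|\le\varepsilon,\qquad
\exp(-\varepsilon^{-1/7})\le\frac DJ\le\varepsilon^2,\qquad JT\ge\varepsilon^{-2}.
\label{strong}
\end{equation}
The second condition allows a small lag and a small asymmetry. The third allows the noise to be far weaker than the drive, so the system need not be close to thermal equilibrium.

We measure the failure of $\phi$ to be a local maximum of $U$ by
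\[
\Delta(\phi)=\frac1N\bigl(|\nabla U|^2+\tr H_+\bigr),
\]
where $H_+$ is the positive part of $H$. The following theorem needs no randomness in the couplings.

\begin{theorem}\label{thm:dyn}
For all $M\ge1$ and $\delta>0$ there is $\varepsilon_0>0$ with the following property. For every $N$, every Hermitian $W$ with zero diagonal and $\|W\|\le M$, and every initial condition, Eq.~(\ref{strong}) with $\varepsilon\le\varepsilon_0$ implies
\[
\frac1T\int_0^T\E\,\Delta(\phi(t))\,dt\le\delta .
\]
\end{theorem}

The proof is in the Appendix.

\section{Local fields and order parameter equations}

\subsection{Strong coupling}

Let $\mathcal S$ be the set of probability laws $\nu$ on the real line for which there is $\Gamma>0$ with $\nu((\Gamma,\infty))=1$ and
\begin{equation}
\Gamma=\frac12\int\frac{\nu(dx)}{x-\Gamma},\qquad
\frac12\int\frac{\nu(dx)}{(x-\Gamma)^2}\le1,\qquad
\int x\,\nu(dx)\le\sqrt\pi .
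\label{order}
\end{equation}
Jensen's inequality gives $(2\Gamma)^2\le2$ and $\int x\,d\nu\ge\Gamma+1/(2\Gamma)$. Hence every $\nu\in\mathcal S$ satisfies
\begin{equation}
\frac{\sqrt\pi-\sqrt{\pi-2}}2\le\Gamma\le\frac1{\sqrt2},\qquad
\sqrt2\le\int x\,d\nu\le\sqrt\pi .
\label{bounds}
\end{equation}

\begin{theorem}\label{thm:crater}
Let $W$ belong to class (A), (B) or (C). For every $\delta>0$ there is $\varepsilon_0>0$ such that, with probability tending to one over $W$ as $N\to\infty$, the following hold for all initial conditions and all parameters satisfying Eq.~(\ref{strong}) with $\varepsilon\le\varepsilon_0$.

(i) $\mu_T(x\le r_0-\delta\text{ or }|y|\ge\delta)\le\delta$. In particular, $\mu_T(|z|\le r_0-\delta)\le\delta$.

(ii) If $K=e^{i\beta}W$ and $\sin\beta\ne0$, then $\Omega_T/(J\sin\beta)\ge r_0-\delta$. In class (A),
\[
\sqrt2-\delta\le\frac{\Omega_T}{J\sin\beta}\le\sqrt\pi+\delta .
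\]

(iii) In class (A), take $t$ uniform in $[0,T]$, or take the stationary state if $T=\infty$. With probability at least $1-\delta$, the empirical law of the $z_i(t)$ is within L\'evy--Prokhorov distance $\delta$ of $\mathcal S$.
\end{theorem}

The proof is in the Appendix. We do not claim that the radii $r_0$ are optimal.

Equation (\ref{order}) can be compared with earlier theories. Write $h_i=\tilde h_i+\Gamma s_i$, as in Ref.~\cite{AKO}. In the limit, $|\tilde h_i|=x_i-\Gamma$, so the first equation reads $\Gamma=\langle1/(2|\tilde h|)\rangle$. This is the zero-temperature equation for the ORT. The second condition is the stability condition of Bray and Moore \cite{BM}. Thus the driven network satisfies both in the limit, and the radius of its crater is at least the Onsager coefficient.

SCSNA takes $\tilde h$ to be a standard circular Gaussian in this state. That would give $\Gamma=\sqrt\pi/2>1/\sqrt2$ and an infinite value in the second condition. The renormalized field defined by Eq.~(\ref{order}) therefore does not have this Gaussian law, as Ref.~\cite{AKO} suspected. The value $\int x\,d\nu=\sqrt\pi$ of the Gaussian ansatz survives as an upper bound.

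\subsection{Weak coupling}

\begin{theorem}\label{thm:weak}
Let $W$ belong to class (A) or (B), and let $K=e^{i\beta}W$. Before centering, let the frequencies be independent samples from a law $g$ with no atoms, independent of $W$. For every bounded Lipschitz $f$ and every $\delta>0$ there are $J_1,T_1>0$ such that, for each fixed $D\ge0$ and with probability tending to one,
\[
\Bigl|\int f(|z|)\,d\mu_T-\int_0^\infty f(r)\,2re^{-r^2}dr\Bigr|\le\delta
\]
for all $J\le J_1$, all $T\ge T_1$, all $\beta$ and all initial conditions.
\end{theorem}

\begin{proof}
We may assume that $|f|\le1$ and that $f$ is $1$-Lipschitz, and it suffices to obtain a constant multiple of $\delta$. Let $\hat s_i(t)=s_i\exp(i\omega_it+i\sqrt{2D}B_i(t))$ be the uncoupled motion. For a block length $\ell$, put
\[
F(W,s)=\frac1{N\ell}\int_0^\ell\E\sum_if\bigl(|(W\hat s(t))_i|\bigr)dt,\qquad
\gamma^2=\frac1{N^2}\sum_{i,j}\min\Bigl(1,\frac2{\ell|\omega_i-\omega_j|}\Bigr).
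\]
Since $g$ has no atoms, we can choose $\ell$ so that $\gamma$ is below any given positive number with probability tending to one. Condition on such frequencies.

The entries of $\Sigma=\ell^{-1}\int_0^\ell\E\,\hat s\hat s^*dt$ are bounded in modulus by the minima above. Hence $\|\Sigma\|\le\|\Sigma\|_F\le\gamma N$. By Jensen's inequality,
\[
|F(W,s)-F(W',s)|^2\le\frac1N\tr\bigl[(W-W')\Sigma(W-W')\bigr]\le\gamma\|W-W'\|_F^2 .
\]
By Gaussian concentration \cite{Ver}, $F(W,s)$ differs from its mean over $W$ by more than $\delta$ with probability at most $2\exp(-\delta^2N/(4\gamma))$. The function $F$ is $\|W\|/\sqrt N$-Lipschitz in $s$, and the torus has a $\delta\sqrt N$-net with $(C/\delta)^N$ points. If $\gamma$ is small enough, a union bound shows that the deviation is at most $C\delta$ for all $s$, with probability tending to one.

For fixed $\hat s$, the variable $(W\hat s)_i$ is a centered complex Gaussian of variance $1-1/N$. The mean of its square is $0$ in class (A) and $N^{-1}\sum_{j\ne i}\hat s_j^2$ in class (B). The average of $|N^{-1}\sum_j\hat s_j^2|^2$ over time and noise is at most $\gamma^2$. So for small $\gamma$ and large $N$, the mean of $F$ is within $\delta$ of $\int f(r)2re^{-r^2}dr$, uniformly in $s$.

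During one block, the coupled and uncoupled phases differ by at most $J\ell\|W\|\sqrt N$. Their block averages thus differ by at most $J\ell\|W\|^2$. We finish by cutting $[0,T]$ into blocks and using the Markov property. The last, incomplete block contributes at most $2\ell/T$.
\end{proof}

\subsection{Volcano transition}

Fix $0<r<r_0$ and compare the mean density of the fields on two concentric discs:
\[
\mathcal V=\frac{\mu_T(|z|\le3)}{9\pi}-\frac{\mu_T(|z|\le r)}{\pi r^2}.
\]
A radially nonincreasing density has $\mathcal V\le0$. So $\mathcal V>0$ means that the histogram is a volcano.

\begin{corollary}
Let $K=W$ belong to class (A) or (B). Let the frequencies be as in Theorem~\ref{thm:weak}, with finite variance $\sigma_g^2$. There are $J_1,T_1,C>0$, depending only on $g$, $r$ and the class, such that for fixed $J$ and $D>0$, with probability tending to one and for all initial conditions,
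\begin{align*}
\mathcal V&<0\quad\text{if } J\le J_1\text{ and }T\ge T_1,\\
\mathcal V&>0\quad\text{if } J\ge C(\sigma_g+D)\Bigl(1+\log_+\frac{\sigma_g}D\Bigr)^7
\text{ and }T\ge\min\Bigl(\frac1D,\frac J{\sigma_g^2}\Bigr).
\end{align*}
\end{corollary}

\begin{proof}
The function $(1-e^{-r^2})/r^2$ is strictly decreasing. The first claim follows from Theorem~\ref{thm:weak}, applied to Lipschitz approximations of the two indicator functions.

For the second, take $\varepsilon=\max(2\sigma_g/J,\sqrt{D/J})$. If $C$ is large, then $\varepsilon\le\varepsilon_0$ and $\varepsilon\log^7(J/D)\le1$. So Eq.~(\ref{strong}) holds whenever $\sigma\le2\sigma_g$. Theorem~\ref{thm:crater} with a small $\delta$ gives $\mu_T(|z|\le r)<r^2/18$. Also $\mu_T(|z|\le3)\ge1-\|W\|^2/9\ge1/2$, since $\|W\|\to2$.
\end{proof}

The lag can close the crater again. Equation (\ref{fisher}) gives $\iota\le JM\cos\beta/D$. By Eq.~(\ref{transport}), as $\beta\to\pi/2$ with $J$ and $D$ fixed, $\mu_\infty$ approaches the histogram of independent uniform phases, uniformly in $N$.

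\section{Conclusion}

In reciprocal networks, the acceleration effect measures phase-space contraction. With noise, frustration makes this contraction extensive for every lag $|\beta|<\pi/2$. At strong coupling, in the sense of Eq.~(\ref{strong}), the network spends most of its time at approximate local maxima of $U$. This produces a crater of explicit radius and bounds the rotation speed. For the Gaussian models, the crater is absent at weak coupling.

The proof of the crater uses local stability and no ultrametric structure. This agrees with the view of Refs.~\cite{PRE,PE} that a volcano is not in itself evidence of a glass transition.

Two questions remain. We have not located the transition or shown that it occurs at a single coupling. We also need some noise at strong coupling. Without it, we cannot exclude that earlier contraction places the trajectory inside the thin set of Lemma~\ref{lem:thin}.

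\section*{Appendix: Derivation of the strong coupling results}

\subsection*{1. Escape from saddles: proof of Theorem~\ref{thm:dyn}}

Rescale time so that $J=1$, and regard the phases as real numbers. We may take $T<\infty$. Constants $C$ depend only on $M$. Fix $\kappa\in(0,1)$ and put $L=\varepsilon^{-1/6}$. We take $L$ large, depending only on $M$ and $\kappa$. Note that $\|K\|\le2M$ and $|b|\le3M\sqrt N$.

Call $\phi$ a \emph{saddle} if $H(\phi)$ has at least $\kappa N$ eigenvalues above $\kappa$. Let $\phi^0$ be a configuration with local field $h^0$. Call a path $\psi$ \emph{quiet} near $\phi^0$ on an interval if
\[
\sum_ie_i^2\le L^{-9}N,\qquad
e_i=\sup_t\Bigl(|\psi_i(t)-\phi_i^0|+|(Ke^{i\psi(t)})_i-h_i^0|\Bigr).
\]
We show that the path is usually quiet, and that it is unlikely to be quiet near a saddle.

\emph{The path is usually quiet.} By Eq.~(\ref{strong}), $|b-y|\le2\varepsilon\sqrt N$. By It\^o's formula, the drift of $U$ is
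\[
b\cdot y-2DU=\tfrac12\bigl(|b|^2+|y|^2-|b-y|^2\bigr)-2DU .
\]
Since $|U|\le MN/2$, every $T\ge\varepsilon^{-2}$ satisfies
\begin{equation}
\frac1{NT}\int_0^T\E\bigl(|b|^2+|y|^2\bigr)dt\le4\varepsilon^2+2DM+\frac{2M}T\le8M\varepsilon^2 .
\label{slow}
\end{equation}
Also $ds_j=(ib_j-D)s_j\,dt+i\sqrt{2D}\,s_j\,dB_j$. Take $\phi^0=\phi(t)$ and the interval $[t,t+2L]$. In each coordinate of $\phi$ and of $Ks$, apply the Cauchy--Schwarz inequality to the drift and Doob's inequality to the martingale. Summing over coordinates gives
\[
\E\sum_ie_i^2\le C\Bigl(L\int_t^{t+2L}\E|b|^2dt'+(L^2D^2+LD+\varepsilon^2)N\Bigr).
\]
By Eq.~(\ref{slow}) at time $T+2L$, the average of this over $t\in[0,T]$ is at most $CL^2\varepsilon^2N$. By Markov's inequality, the time-averaged probability of not being quiet is at most $CL^{11}\varepsilon^2=C/L$.

\begin{lemma}\label{lem:thin}
Let $\phi^0$ be a saddle and fix a continuous noise path. The initial conditions whose solutions are quiet near $\phi^0$ on $[0,L]$ have Lebesgue measure at most $C^N\exp(-\kappa^2LN/4)$.
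\end{lemma}

\begin{proof}
\emph{Step 1: classes.} Classify the quiet solutions by the integers $n_i=\lfloor L^3e_i\rfloor$. Since $\sum n_i\le\sum n_i^2\le L^{-3}N$, there are at most $4^N$ classes. Fix one class and put
\[
a_i=|h_i^0|+n_i+1,\qquad S=\{i:\ n_i\ge1\text{ or }|h_i^0|>L^{3/2}\}.
\]
Let $R$ be the complement of $S$. Then $|S|\le CL^{-3}N$ and $|a|\le C\sqrt N$. Along every solution in the class, $|(Ks)_i|\le a_i$.

\emph{Step 2: the difference of two solutions.} Let $\psi,\psi'$ be in the class, with $s=e^{i\psi}$, $s'=e^{i\psi'}$ and $d=\psi-\psi'$. Write $s_j-s_j'=i\tilde s_jd_j$, where $\tilde s_j=\int_0^1e^{i(\psi_j'+\theta d_j)}d\theta$. The noise cancels, and
\[
\dot d=(\tilde X-\diag\tilde x)\,d,\qquad
\tilde X_{ij}=\re(\bar s_i'K_{ij}\tilde s_j),\qquad
\tilde x_i=\re\bigl(\overline{\tilde s_i}\,(Ks)_i\bigr).
\]
Here $\|\tilde X\|\le2M$ and $|\tilde x_i|\le a_i$.

For $j\in R$, both $s_j'$ and $\tilde s_j$ are within $L^{-3}$ of $e^{i\phi_j^0}$. Moreover $(Ks)_j$ is within $L^{-3}$ of $h_j^0$, and $|h_j^0|\le L^{3/2}$. So the $R\times R$ block of $\tilde X-\diag\tilde x$ is within $CL^{-3/2}$, in operator norm, of the same block $H_R$ of $H(\phi^0)$.

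Let $P$ be the spectral projection of $H_R$ on $(\kappa,\infty)$. By interlacing, its rank $k$ is at least $\kappa N-|S|\ge\kappa N/2$. Suppose that $(1-P)d_R(0)=0$, and put $u=e^{-\kappa t}d$. Then
\[
\dot u_R=(H_R-\kappa)u_R+f,\qquad |f|\le CL^{-3/2}|u_R|+2M|u_S|.
\]
Solve for $(1-P)u_R$ forward from time $0$, and for $Pu_R$ backward from time $L$. Both propagators are contractions, so
\[
V:=\sup_{[0,L]}|u_R|\le|u(L)|+\int_0^L|f|\,dt .
\]
Quietness gives $|u(L)|\le e^{-\kappa L}\sqrt N$. The first term in the bound on $f$ contributes at most $CL^{-1/2}V\le V/2$. Writing $\|\cdot\|_2$ for the norm in $L^2[0,L]$, we get
\begin{equation}
V\le2e^{-\kappa L}\sqrt N+4M\sqrt L\,\|u_S\|_2 .
\label{regular}
\end{equation}

\emph{Step 3: sampling the oscillators in $S$.} Put $\tau=1/(96M^2L)$. For $i\in S$, cut $[0,L]$ into $\lceil4La_i+L/\tau\rceil$ equal intervals $I$, of length $\ell_i$ and with left endpoints $t_I$. Let $\Theta(\psi)\in\mathbb R^m$ list all the samples $\sqrt{\ell_i}\,(\psi_i(t_I)-\phi_i^0)$. Then $|\Theta(\psi)|\le\sqrt N$ and
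\[
m\le|S|(1+L/\tau)+4L\sqrt{|S|}\,|a|\le CL^{-1/2}N .
\]
Let $w=\tilde Xu$. Since $|\dot u_i|\le2a_i|u_i|+|w_i|$ and $\ell_i\le\min(1/(4a_i),\tau)$, we have
\[
\sup_I|u_i|\le2|u_i(t_I)|+2\int_I|w_i|,\qquad
\int_Iu_i^2\le8\ell_i\,d_i(t_I)^2+8\tau^2\int_Iw_i^2 .
\]
Sum over $I$ and $i\in S$, and write $\eta=|\Theta(\psi)-\Theta(\psi')|$. This gives
\[
\|u_S\|_2\le3\eta+6M\tau\bigl(\|u_S\|_2+\sqrt L\,V\bigr),
\]
and hence $\|u_S\|_2\le6\eta+12M\tau\sqrt L\,V$. Substituting into Eq.~(\ref{regular}) and using $48M^2L\tau=1/2$, we find
\begin{equation}
|Pd_R(0)|\le V\le4e^{-\kappa L}\sqrt N+48M\sqrt L\,\eta .
\label{graph}
\end{equation}
Thus $m$ samples determine the $k$ unstable coordinates up to an exponentially small error.

\emph{Step 4: volume.} Cover the ball of radius $\sqrt N$ in $\mathbb R^m$ by at most $(3e^{2\kappa L})^m\le e^{3\kappa Lm}$ balls of radius $e^{-2\kappa L}\sqrt N$. Fix $(1-P)\psi_R(0)$ and $\psi_S(0)$. By Eq.~(\ref{graph}), the possible values of $P\psi_R(0)$ lie in at most $e^{3\kappa Lm}$ balls of radius $5e^{-\kappa L}\sqrt N$ in $\mathbb R^k$. The coordinates we fixed range over a ball of radius $\sqrt N$ in $\mathbb R^{N-k}$.

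In dimension $j\le N$, a ball of radius $\sqrt N$ has volume at most $e^{N/2}(2\pi)^{j/2}$. By Fubini's theorem, the class has measure at most $C^Ne^{-\kappa L(k-3m)}$. Finally $k-3m\ge\kappa N/4$, and we sum over the classes.
\end{proof}

\emph{The noise misses the thin set.} Start at a saddle $\phi^0$ and run the dynamics for the short time $t_0=D\le L$. By Girsanov's theorem, the path law has a density with respect to the driftless law. The second moment of this density is at most $\exp(t_0\sup|b|^2/(2D))\le C^N$. The driftless law at time $t_0$ has Lebesgue density at most $(4\pi D^2)^{-N/2}$. By the Cauchy--Schwarz inequality, every Borel set $G$ satisfies
\[
\mathbb P(\phi(t_0)\in G)\le\bigl(C^ND^{-N}\operatorname{vol}G\bigr)^{1/2}.
\]
The noise after $t_0$ is independent of $\phi(t_0)$, so we may condition on it and use Lemma~\ref{lem:thin}. Since $\log(1/D)\le L^{6/7}$, the path is quiet near $\phi^0$ on $[t_0,t_0+L]$ with probability at most $e^{-\kappa^2LN/10}$.

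By the Markov property, the time-averaged probability of being at a saddle is at most $C/L+e^{-\kappa^2L/10}\le\kappa$. We always have $\|H\|_F\le2M\sqrt N$, and so $N^{-1}\tr H_+\le2M$. Away from saddles, $N^{-1}\tr H_+\le\kappa+2M\sqrt\kappa$. Together with Eq.~(\ref{slow}), this bounds the average of $\Delta$ by
\[
8M\varepsilon^2+2M\kappa+\kappa+2M\sqrt\kappa .
\]
Choosing $\kappa$ and then $\varepsilon_0$ proves Theorem~\ref{thm:dyn}. \qed

\subsection*{2. Properties of the coupling matrices}

\emph{Flatness.} We check that classes (A) and (B) and the memory (\ref{hebb}) are flat, of types $0$, $1$ and $0$. In each case, the variables $\sqrt NW_{ij}$ have bounded moments of every order. Along a cycle of four distinct indices they are independent in (A) and (B). For Eq.~(\ref{hebb}) they are asymptotically independent, by the multivariate central limit theorem.

Let $Y$ be either of the two Hermitian matrices in Eq.~(\ref{flat}). Its off-diagonal entries are centered, so cycles of distinct indices contribute $o(1)$ to the mean of $\tr Y^4$. The other cycles contribute $O(1/N)$. Hence $\|Y\|\to0$ in probability.

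In (A) and (B), $\|W\|\to2$, and we take $M=2$. For Eq.~(\ref{hebb}), let $\Xi=(\xi_i^\mu)$. With probability tending to one, $\|\Xi\|=O(\sqrt N)$ \cite{Ver}. The conditional mean of $W$ given $\Xi$ is $\sqrt{c/(pN)}\,(\Xi\Xi^*-p)$, so it has bounded norm. Given $\Xi$, the remainder has independent centered entries above the diagonal. Their variances have bounded row sums, and the entries are $O(\sqrt{\log N/N})$ by Hoeffding's inequality. A matrix of this kind, with row sums of variances at most $v^2$ and entries at most $v_*$, has norm $O(v+v_*\sqrt{\log N})$ with probability tending to one \cite{BvH}. This gives a bound $M(\alpha,c)$.

\emph{Ground states.} Up to errors that vanish in probability,
\begin{equation}
\text{(A)}\quad\max_\phi\frac{s^*Ws}N\le\sqrt\pi,\qquad\qquad
\text{(B)}\quad\max_{u\in[-1,1]^N}\frac{u^TWu}N\le\sqrt{8/\pi}.
\label{ground}
\end{equation}
In (B), the form is affine in each coordinate, so we may take $u\in\{\pm1\}^N$. Let $q$ be the normalized inner product of two configurations.

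In (A), the increment of $s^*Ws$ has variance $2N(1-|q|^2)\le4N(1-\re q)$. The right side is the variance of the increment of $2\re(\zeta^*s)$, for a standard circular Gaussian vector $\zeta$. In (B), the variance is $4N(1-q^2)\le8N(1-q)$, and we compare with $2\zeta\cdot u$ for a standard real Gaussian vector. The Sudakov--Fernique inequality \cite{Ver} bounds the expected maximum by $2N\,\E|\zeta_1|$ in both cases. Gaussian concentration then gives Eq.~(\ref{ground}).

\emph{Uniform concentration of the Hessian.} For classes (A) and (B), let $\Phi(W,\phi,\lambda)=N^{-1}\tr(X-\diag\lambda)_+$. Let $\E'$ denote the mean over an independent copy $W'$. Then, in probability,
\begin{equation}
\sup_{\phi,\ |\lambda|\le3\sqrt N}\bigl|\Phi(W,\phi,\lambda)-\E'\Phi(W',\phi,\lambda)\bigr|\to0 .
\label{uniform}
\end{equation}
We use a net argument of the kind in Ref.~\cite{Subag}. The map $A\mapsto N^{-1}\tr A_+$ is $N^{-1/2}$-Lipschitz in the Frobenius norm. For fixed $(\phi,\lambda)$, a deviation $\delta$ therefore has probability at most $2e^{-\delta^2N^2/4}$. Changing $(\phi,\lambda)$ changes $\Phi$ by at most $N^{-1/2}(2\|W\||s-s'|+|\lambda-\lambda'|)$. A union bound over a $\delta\sqrt N$-net with $(C/\delta)^{2N}$ points proves Eq.~(\ref{uniform}).

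Let $\mathrm{err}(W)$ be the sum of $1/N$ and the three quantities in Eq.~(\ref{flat}). In classes (A) and (B), add the supremum in Eq.~(\ref{uniform}) and the positive part of the excess in Eq.~(\ref{ground}). We have shown that $\mathrm{err}(W)\to0$ in probability.

\subsection*{3. Fields at approximate local maxima}

\begin{lemma}\label{lem:static}
Fix one of the three classes. Take any deterministic sequence of matrices and configurations with $\mathrm{err}(W)\to0$ and $\Delta(\phi)\to0$. Suppose that the empirical law of the $z_i$ converges to $\nu$. Then $\nu$ is supported on the real interval $[r_0,\infty)$. In class (A), $\nu\in\mathcal S$.
\end{lemma}

\begin{proof}
Since $|y|^2=o(N)$, the law $\nu$ is supported on the real line. Second moments are bounded, so $2U/N\to\int x\,d\nu$. In classes (A) and (B), put $X'_{ij}=\re(\bar s_iW'_{ij}s_j)$. Then Eq.~(\ref{uniform}) gives
\begin{equation}
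\E'\tr(X'-\diag x)_+=o(N).
\label{decoupled}
\end{equation}

\emph{Class (A).} For every $\phi$, the matrix $X'$ is a real Gaussian Wigner matrix with off-diagonal variance $1/(2N)$. By Pastur's theorem \cite{Pastur}, the mean spectral law of $\diag x-X'$ converges to a law $\varrho$. Its transform $m(\zeta)=\int\varrho(dt)/(t-\zeta)$ satisfies, for $\im\zeta>0$,
\[
m(\zeta)=G(w(\zeta)),\qquad w(\zeta)=\zeta+\tfrac12m(\zeta),\qquad G(w)=\int\frac{\nu(dx)}{x-w}.
\]
By Eq.~(\ref{decoupled}), $\varrho$ is supported on $[0,\infty)$. So $m$ is analytic, positive and increasing on $(-\infty,0)$. The function $w$ has $w'\ge1$ there. It maps $(-\infty,0)$ onto $(-\infty,\Gamma)$, where $\Gamma=m(0^-)/2\in(0,\infty]$.

Near each point of $(-\infty,\Gamma)$, the function $m\circ w^{-1}$ continues $G$ analytically, with real values on the real axis. Stieltjes inversion gives $\nu((-\infty,\Gamma))=0$, and in particular $\Gamma<\infty$. On the negative axis,
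\[
G(w(\zeta))=m(\zeta),\qquad G'(w(\zeta))=\frac{m'(\zeta)}{1+m'(\zeta)/2}<2 .
\]
Let $\zeta\uparrow0$. Monotone convergence gives the first two conditions in Eq.~(\ref{order}) and excludes an atom at $\Gamma$. The third condition follows from Eq.~(\ref{ground}). Thus $\nu\in\mathcal S$, and $\Gamma\ge r_0$ by Eq.~(\ref{bounds}).

\emph{An inequality for classes (B) and (C).} Fix $r<r_0$ and let $A=\{i:x_i\le r\}$. We must show that $|A|=o(N)$. We test $H$ on displacements in which one oscillator of $A$ moves and the others react to it.

Let $P_A$ be the coordinate projection, $t=1/(2M)$ and $Z=(1+tX)P_A$. Then $\tr Z^THZ\le\|Z\|^2\tr H_+=o(N)$. Put $v_i=\sum_jX_{ij}^2$ and $q_i=\sum_jX_{ij}^2x_j$. Since $X_{ii}=0$,
\[
H_{ii}=-x_i,\qquad (XH)_{ii}=v_i,\qquad (XHX)_{ii}=(X^3)_{ii}-q_i\ge-\|W\|v_i-q_i .
\]
Therefore
\begin{equation}
\sum_{i\in A}\Bigl(\frac{3v_i}{4M}-\frac{q_i}{4M^2}-r\Bigr)\le o(N).
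\label{trial}
\end{equation}
We have $X_{ij}^2=\frac12|W_{ij}|^2+\frac12\re(\bar s_i^2W_{ij}^2s_j^2)$ and $|x|=O(\sqrt N)$. By flatness, at a cost $o(N)$ in Eq.~(\ref{trial}), we may replace $X_{ij}^2$ in $v_i$ and $q_i$ by
\[
\frac{1+\vartheta\cos2(\phi_i-\phi_j)}{2N}.
\]

\emph{Class (C).} After this replacement, $v_i=1/2$ and $q_i=U/N\le M/2+o(1)$. Equation (\ref{trial}) becomes $|A|(1/(4M)-r)\le o(N)$, as required.

\emph{Class (B).} For an angle $\theta$, put $u_j=\cos(\phi_j-\theta)$, $u_j'=\sin(\phi_j-\theta)$ and $v(\theta)=|u|^2/N$. Since $W$ is real, $(Wu)_j=u_jx_j-u_j'y_j$. Hence, uniformly in $\theta$,
\[
\frac1N\sum_ju_j^2x_j=\frac{u^TWu}N+o(1)\le2v(\theta)+o(1).
\]
After the replacement, $v_i=v(\phi_i)$ and $q_i\le2v(\phi_i)+o(1)$. Equation (\ref{trial}) becomes $\sum_{i\in A}(v(\phi_i)/4-r)\le o(N)$. It remains to show that the minimum $v$ of $v(\theta)$ is at least $4r_0-o(1)$. In other words, the oscillators cannot be nearly collinear.

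Take $\theta$ attaining the minimum. By Eq.~(\ref{ground}),
\begin{equation}
\frac{2U}N=\frac{u^TWu+u'^TWu'}N\le2v+\sqrt{8/\pi}+o(1).
\label{upper}
\end{equation}
For a lower bound, fix $\eta\in(0,1)$ and let $\Pi$ be the spectral projection of $W'$ on $(2-\eta,\infty)$. By permutation symmetry, $\E'\Pi_{ii}=p_N$ and $\E'[\Pi_{ij}W'_{ij}]=\gamma_N$ do not depend on the indices $i\ne j$. The semicircle law shows that $p_N$ has a positive limit. Since $N(N-1)\gamma_N=\E'\tr\Pi W'$, we have $(N-1)\gamma_N\ge(2-\eta)p_N$ and $\gamma_N=O(1/N)$.

Choose signs $\chi_j$ with $\chi_ju_j'=|u_j'|$. Test Eq.~(\ref{decoupled}) against the projection $(\chi_i\Pi_{ij}\chi_j)$. This gives
\[
\gamma_N\Bigl(\Bigl|\sum_j\chi_js_j\Bigr|^2-N\Bigr)-2p_NU\le o(N).
\]
Moreover $|\sum_j\chi_js_j|\ge\sum_j|u_j'|\ge N(1-v)$. As $\eta$ is arbitrary,
\[
\frac{2U}N\ge2(1-v)^2-o(1)\ge2-4v-o(1).
\]
Comparison with Eq.~(\ref{upper}) gives $6v\ge2-\sqrt{8/\pi}-o(1)$, which is $v\ge4r_0-o(1)$.
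\end{proof}

\subsection*{4. Proof of Theorem~\ref{thm:crater}}

The empirical laws of the $z_i$ have bounded second moments. They are therefore tight, and their means converge along weakly convergent subsequences. By Lemma~\ref{lem:static} and a subsequence argument, there is a deterministic $\delta'\in(0,1)$ such that $\mathrm{err}(W)\le\delta'$ and $\Delta(\phi)\le\delta'$ imply the following.
\begin{itemize}
\item The fraction of oscillators with $x_i\le r_0-\delta$ or $|y_i|\ge\delta$ is at most $\delta/2$.
\item The mean of the $x_i$ is at least $r_0-\delta/2$.
\item In class (A), this mean lies in $[\sqrt2-\delta/2,\sqrt\pi+\delta/2]$, and the empirical law is within $\delta$ of $\mathcal S$.
\end{itemize}
The event $\mathrm{err}(W)\le\delta'$ has probability tending to one and involves no other parameter of the model. On it, apply Theorem~\ref{thm:dyn} with the bound $M+1$. By Markov's inequality, the time-averaged probability that $\Delta>\delta'$ is as small as we wish once $\varepsilon_0$ is small. The mean of the $x_i$ is always at most $M+1$ in modulus. Averaging over time and noise proves (i) and (iii), and Eq.~(\ref{speed}) gives (ii). \qed

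\begin{thebibliography}{99}
\bibitem{AKO} T.~Aonishi, K.~Kurata, and M.~Okada, \emph{Acceleration effect of coupled oscillator systems}, arXiv:cond-mat/0201453 (2002).
\bibitem{SK} H.~Sakaguchi and Y.~Kuramoto, Prog. Theor. Phys. \textbf{76}, 576 (1986).
\bibitem{Daido} H.~Daido, Phys. Rev. Lett. \textbf{68}, 1073 (1992).
\bibitem{SR} J.~C. Stiller and G.~Radons, Phys. Rev. E \textbf{58}, 1789 (1998).
\bibitem{OS} B.~Ottino-L\"offler and S.~H. Strogatz, Phys. Rev. Lett. \textbf{120}, 264102 (2018).
\bibitem{PG} D.~Paz\'o and R.~Gallego, arXiv:2306.07609 (2023).
\bibitem{LP} I.~Le\'on and D.~Paz\'o, arXiv:2507.05168 (2025).
\bibitem{PRE} A.~Pr\"user, S.~Rosmej, and A.~Engel, Phys. Rev. Lett. \textbf{132}, 187201 (2024).
\bibitem{PE} A.~Pr\"user and A.~Engel, arXiv:2408.12988 (2024).
\bibitem{Ruelle} D.~Ruelle, J. Stat. Phys. \textbf{85}, 1 (1996).
\bibitem{Hanai} R.~Hanai, arXiv:2208.08577 (2022).
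\bibitem{PP} R.~G. Palmer and C.~M. Pond, J. Phys. F \textbf{9}, 1451 (1979).
\bibitem{BM} A.~J. Bray and M.~A. Moore, J. Phys. C \textbf{14}, 2629 (1981).
\bibitem{Sellke} M.~Sellke, arXiv:2305.07956 (2023).
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan, \emph{How to escape saddle points efficiently}, in Proc. ICML (2017).
\bibitem{EY} M.~\'Emery and J.~E. Yukich, in \emph{S\'eminaire de Probabilit\'es XXI} (Springer, 1987), p.~173.
\bibitem{OV} F.~Otto and C.~Villani, J. Funct. Anal. \textbf{173}, 361 (2000).
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{BvH} A.~S. Bandeira and R.~van Handel, Ann. Probab. \textbf{44}, 2479 (2016).
\bibitem{Subag} E.~Subag, Comm. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{Pastur} L.~A. Pastur, Theor. Math. Phys. \textbf{10}, 67 (1972).
\end{thebibliography}

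\end{document}
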